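# How close is a random contingency table to the typical table?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a uniformly random non-negative integer $m\times n$ matrix, $m\le n$, with prescribed positive row and column sums. Let $N$ be the total sum, $r_+$ and $c_+$ the largest row and column sums, and $Z$ Barvinok's typical table. For all margins and every set of cells, we prove that the sums of $D$ and $Z$ over the set differ by at most $O\bigl((r_++c_++n)\ln 2m\bigr)$ plus a term with a Gaussian tail of variance $O(N+r_+c_+)$. For smooth margins (comparable row sums, comparable column sums, density bounded below) and sets containing a fixed fraction of the cells, the relative error is thus $O(m^{-1}\ln 2m)$ in probability, in place of Barvinok's $O(m^{-1/3}\ln n)$. The logarithm disappears if the entries of $Z$ are comparable. Tables with constant margins show that the order of the variance is optimal, and that for square tables the order $1/m$ cannot be improved.

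## 1. Introduction and the main result

**(1.1) Random tables and the typical table.** Fix positive integer vectors $R=(r_1,\dots,r_m)$ and $C=(c_1,\dots,c_n)$, called the *margins*, each with coordinate sum $N$. We take $m\le n$. Write $\Sigma(R,C)$ for the set of non-negative integer matrices $D=(d_{ij})$ with row sums $R$ and column sums $C$, and give it the uniform measure.

The *typical table* $Z=(z_{ij})$ of [Ba09], [Ba10] is the unique maximizer of
$$\sum_{i,j}g(x_{ij}),\qquad g(x)=(x+1)\ln(x+1)-x\ln x,$$
among non-negative real matrices with these margins. For a set $S$ of cells, let $\sigma_S(X)$ be the sum of the entries of $X$ in $S$. We ask how large $\sigma_S(D)-\sigma_S(Z)$ is likely to be.

**(1.2) Smooth margins and earlier results.** For $0<\delta\le1$, the margins are *$\delta$-smooth* if
$$\frac{\delta N}{m}\le r_i\le\frac{N}{\delta m},\qquad \frac{\delta N}{n}\le c_j\le\frac{N}{\delta n}\quad\text{for all } i,j,\qquad\text{and}\qquad N\ge\delta mn .$$
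Barvinok [Ba10, Theorem 1.5] proved the following for $\delta$-smooth margins, $|S|\ge\delta mn$, fixed $\kappa>0$ and large $m$. If $\epsilon=\delta m^{-1/3}\ln n\le1$, then $\sigma_S(Z)$ approximates $\sigma_S(D)$ within relative error $\epsilon$ with probability at least $1-2n^{-\kappa n}$.

His proof views $D$ as a matrix of independent geometric variables conditioned on its margins, and divides a tail bound by the probability of the conditioning event. Brändén, Leake and Pak [BLP23] improved the lower bound for that probability. Lyu and Mukherjee [LM24] developed the approach into a general transference principle and proved concentration in the cut norm for *tame* margins, meaning that all $z_{ij}$ lie between two positive constants. Their Theorem 1.13 has transference cost $e^{O(n\ln n)}$, which together with Bernstein's inequality gives relative error $O(\sqrt{\ln n/m})$. A cost exponential in $n$ prevents this argument from going below $m^{-1/2}$.

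Smooth margins of bounded density need not be tame [Ba10], [DLP20]. Finer information is available in two related settings. Barvinok and Hartigan [BH12] found the asymptotics of $|\Sigma(R,C)|$ when $m$ and $n$ are comparable and the $z_{ij}$ are comparable and bounded below. Duan, Lyu and Powell [D+26] proved a central limit theorem for a different measure, that of conditioned Poisson tables.

**(1.3) Definitions and notation.** Let $r_+=\max r_i$, $c_+=\max c_j$, $z_+=\max z_{ij}$ and $z_-=\min z_{ij}$. Put
$$L=r_++c_++m+n,\qquad V=N+r_+c_+,\qquad \Lambda=1+\ln\min\Bigl\{m,\ \frac{1+z_+}{1+z_-}\Bigr\}.$$
We write $\langle A,X\rangle=\sum a_{ij}x_{ij}$ and $\|X\|_1=\sum|x_{ij}|$. The coordinate sum of a vector $B$ is $|B|$, and $e_i$ is a standard basis vector. The notation $a\lesssim b$ means $a\le\gamma b$ for an absolute constant $\gamma$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

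Our main result puts no restriction on the margins.

**(1.4) Theorem.** *There is an absolute constant $\gamma>0$ with the following property. For all margins $(R,C)$, every real matrix $A$ with $|a_{ij}|\le1$, and every $u\ge0$,*
$$\mathbf{Pr}\bigl\{D\in\Sigma(R,C):\ |\langle A,D\rangle-\langle A,Z\rangle|\ge\gamma\Lambda L+u\bigr\}\le2\exp\Bigl\{-\frac{u^2}{\gamma V}\Bigr\}.$$
*Moreover, $\|\mathbf E D-Z\|_1\le\gamma\Lambda L$.*

In particular, $\sigma_S(D)-\sigma_S(Z)=o(N)$ in probability whenever $\Lambda L=o(N)$. This allows very unequal margins and densities tending to zero. For smooth margins we obtain the following.

**(1.5) Corollary.** *For every $0<\delta\le1$ there is $\gamma(\delta)>0$ such that the following holds. Let $(R,C)$ be $\delta$-smooth, let $|S|=\beta mn>0$, and let $\epsilon\ge\gamma(\delta)\Lambda/(\beta m)$. Then*
$$\mathbf{Pr}\bigl\{(1-\epsilon)\sigma_S(Z)\le\sigma_S(D)\le(1+\epsilon)\sigma_S(Z)\bigr\}\ \ge\ 1-2\exp\Bigl\{-\frac{\beta^2\epsilon^2mn}{\gamma(\delta)}\Bigr\}.$$

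For $\beta\ge\delta$, the admissible errors start at order $m^{-1}\ln 2m$, however large $n$ and $N$ are. They start at order $1/m$ if $z_+/z_-$ is bounded, for example for tame margins. Barvinok's failure probability $2n^{-\kappa n}$ is reached at $\epsilon$ of order $\sqrt{\ln n/m}$. The relative error also tends to zero for all sets with $|S|\gg n\ln 2m$.

The next result shows how much room is left.

**(1.6) Proposition.** *Let $m,n$ be even and let $z$ be a positive multiple of $8$. Let $r_i=nz$, $c_j=mz$ and $S=\{(i,j): i+j\text{ is even}\}$. For an absolute constant $\gamma$, every real $x$ and every $0\le u\le N/512$,*
$$\mathbf{Pr}\{|\sigma_S(D)-x|\ge u\}\ge\gamma^{-1}\exp\{-\gamma u^2/V\}.$$

Here $V\asymp N^2/mn$. So the exponent $\epsilon^2mn$ in Corollary 1.5 has the right order, and for $m=n$ no choice of center gives relative error $o(1/m)$ with probability tending to one.

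**(1.7) The method and open questions.** We tilt the uniform measure by $e^{t\langle A,D\rangle}$ and estimate the mean of the tilted measure. To do so, we form a matrix $H$ whose $j$-th column is the mean of the $j$-th column under slightly changed margins, the change depending on $j$. This matrix satisfies an exact version of the optimality equations for $Z$, with non-negative defects that add up to $m+n-1$.

That identity and its local version are analogous to Foster's theorem on effective resistances [Fo49] and to the subspace concentration inequality of Henk and Linke [HL14]. The auxiliary margins resemble the near-perfect matchings used in [JS89]. The main outside input is the Lorentzian property of the generating polynomial of tables, observed in [BLP23] on the basis of [BrH20]. Bounding a flow through the level sets of its potential, as we do in Section 4, is an idea from electric routing; see [KM11].

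We do not know whether $\Lambda$ can always be replaced by a constant. The term $m+n$ in $L$ costs only a constant factor when $N/mn$ is bounded below, but it makes Theorem 1.4 uninformative when $N=O(n)$. We do not know whether it can be dropped.

In Section 2, we collect inequalities for weighted numbers of tables.

In Section 3, we construct $H$ and compare it with the mean table.

In Section 4, we prove two stability estimates for typical tables.

In Section 5, we prove Theorem 1.4, and in Section 6 we prove Corollary 1.5 and Proposition 1.6.

## 2. Preliminaries: weighted tables

**(2.1) Weights.** Fix $A$ with $|a_{ij}|\le1$ and $0\le t\le1$, and let $w_{ij}=e^{ta_{ij}}$. In this section $R,C$ may be any integer vectors. Define
$$T(R,C)=\sum_{D\in\Sigma(R,C)}\prod_{i,j}w_{ij}^{d_{ij}}.$$
This is positive exactly when $R,C\ge0$ and $|R|=|C|$. In that case the normalized weights define the *weighted measure* on $\Sigma(R,C)$. Subtracting $s$ from the entry $(i,j)$ shows that, under this measure,
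$$p_s:=\mathbf{Pr}\{d_{ij}\ge s\}=w_{ij}^s\,\frac{T(R-se_i,C-se_j)}{T(R,C)}.\tag{2.1.1}$$
Conditioned on $d_{ij}\ge s$, the reduced table has the weighted measure on $\Sigma(R-se_i,C-se_j)$.

A homogeneous polynomial $\sum p_\alpha x^\alpha$ is *denormalized Lorentzian* if $\sum p_\alpha x^\alpha/\alpha!$ is Lorentzian. We need three facts from [BrH20]; see also [BLP23, Definition 4.1 and Propositions 4.2, 4.6].

- Monomials and the polynomials $\sum_{k=0}^M w^kx^{M-k}y^k$, $w>0$, are denormalized Lorentzian.
- Products of denormalized Lorentzian polynomials are denormalized Lorentzian.
- If such a polynomial has degree $d$, and $\alpha\ge0$ has $|\alpha|=d-2$, then the matrix $(p_{\alpha+e_k+e_l})_{k,l}$ has at most one positive eigenvalue.

**(2.2) Lemma.** *Let $|R|=|C|+2$. Put $v_i=(-e_i,0)$ for $i\le m$ and $v_{m+j}=(0,e_j)$ for $j\le n$, and let $Q_{kl}=T((R,C)+v_k+v_l)$. Then $Q_{kl}^2\ge Q_{kk}Q_{ll}$. If $Q_{kk}>0$, then also*
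$$(Q_{kl}Q_{kl'}-Q_{kk}Q_{ll'})^2\le(Q_{kl}^2-Q_{kk}Q_{ll})(Q_{kl'}^2-Q_{kk}Q_{l'l'}).$$

*Proof.* Apply the three facts to
$$(y_1\cdots y_n)^M\prod_{i,j}\sum_{k=0}^Mw_{ij}^kx_i^{M-k}y_j^k$$
and to the vector $\alpha$ with coordinates $nM-r_i$ and $M+c_j$. For large $M$ the resulting matrix is $Q$, so $Q$ has at most one positive eigenvalue. If $Q_{kk}>0$, the Schur complement of that entry is negative semidefinite, which gives both inequalities. If $Q_{kk}=0$, the first inequality is trivial. $\square$

Apply the first inequality at $(R-se_i,C-(s+2)e_j)$ with the indices $i$ and $m+j$. It shows that the non-increasing sequence (2.1.1) is log-concave. Since $p_0=1$,
$$p_{k+l}\le p_kp_l,\qquad\text{and hence}\qquad \mathbf E\,d_{ij}^2\le2\sum_{k\ge0,\ l\ge1}p_{k+l}\le2(1+\mathbf E\,d_{ij})\,\mathbf E\,d_{ij}.\tag{2.2.1}$$

We also need a bound in the direction opposite to log-concavity.

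**(2.3) Lemma.** *Let $T(R,C)>0$, and let $j\ne o$ be columns with $c_j\le c_o$. Put*
$$\eta=1-\frac{T(R,C+e_j-e_o)\,T(R,C-e_j+e_o)}{T(R,C)^2}.$$

1. *If $c_j\ge1$, then $\eta\le1-e^{-4}/4$.*
2. *In all cases, $\eta\lesssim t+1/(c_j+1)$.*

*Proof.* Part (2) is trivial if $c_j=0$, so let $k=c_j\ge1$. Fix the entries outside columns $j$ and $o$. Let $n_i\ge0$ be the remaining sum in row $i$, so that $\sum n_i=c_j+c_o$. Up to a common factor, the completions with $l$ units in column $j$ have total weight
$$p(l)=[x^l]\prod_i\sum_{a=0}^{n_i}(\omega_ix)^a,\qquad \omega_i=w_{ij}/w_{io}\in[e^{-2t},e^{2t}].$$
The sequence $p$ is log-concave, being a convolution of log-concave sequences. Define $\epsilon\in[0,1)$ by
$$\sqrt{p(k-1)p(k+1)}=(1-\epsilon)p(k).$$
Summing over the fixed entries and using the Cauchy–Schwarz inequality gives $\sqrt{1-\eta}\ge1-\max\epsilon$. So it suffices to prove that $1-\epsilon\ge e^{-2}/2$ and $\epsilon\lesssim t+1/k$.

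For a completion counted by $p(k)$, let $a,b\ge1$ be the numbers of positive entries in columns $j$ and $o$. There are $b$ ways to move a unit within a row from column $o$ to column $j$. Each resulting table arises from at most $a+1$ such moves. This and the symmetric argument give
$$\frac{p(k+1)}{p(k)}\ge e^{-2}\,\mathbf E\frac b{a+1},\qquad \frac{p(k-1)}{p(k)}\ge e^{-2}\,\mathbf E\frac a{b+1},$$
where the expectation is over weighted completions. Since $ab\ge(a+1)(b+1)/4$, the Cauchy–Schwarz inequality proves Part (1).

For Part (2), recall that a log-concave probability mass function $f$ on $\mathbb Z$ with variance $\sigma^2$ and mode $x_0$ satisfies
$$\max f\asymp\frac1{1+\sigma},\qquad |\text{mean}-x_0|\lesssim1+\sigma.\tag{2.3.1}$$
Indeed, for $d=\lceil2/f(x_0)\rceil$ unimodality gives $f(x_0\pm d)\le f(x_0)/2$. Hence $f(x_0+x)\le2^{1-|x|/d}f(x_0)$, and the second moment about $x_0$ is $O(d^2)$. Conversely, $d\lesssim1+\sigma$ by Chebyshev's inequality.

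Let $\rho=\sqrt{p(k-1)/p(k+1)}$. Take independent variables $\xi_i\in\{0,\dots,n_i\}$ with $\mathbf{Pr}\{\xi_i=a\}$ proportional to $(\rho\omega_i)^a$. Let $f$ be the mass function of their sum and $\sigma^2$ its variance. Then $f(k\pm1)=(1-\epsilon)f(k)$. So $k$ is a mode, and $f(k+x)\le(1-\epsilon)^{|x|}f(k)$. Summing over $x$ gives
$$\epsilon\le2f(k)\lesssim1/(1+\sigma).\tag{2.3.2}$$

Put $\zeta_i=\xi_i$ if $\rho\omega_i\le1$, and $\zeta_i=n_i-\xi_i$ otherwise. Let $\theta_i=\mathbf E\zeta_i$ and $\Theta=\sum\theta_i$. The mass function of $\zeta_i$ is non-increasing, so $\zeta_i$ is uniform on $\{0,\dots,U\}$ for a random $U$ with mean $2\theta_i$. Therefore
$$\operatorname{Var}\xi_i=\mathbf E\,\frac{U(2U+1)}6-\theta_i^2\ge\frac{\theta_i+\theta_i^2}3.$$

We claim that $\epsilon\lesssim1/\Theta$. If some $\theta_i\ge\Theta/6$, then $\sigma\gtrsim\Theta$ and (2.3.2) applies. Otherwise, split the indices greedily into three groups, each with $\sum\theta_i\ge\Theta/6$. Write $f=f_1*f_2*f_3$ accordingly, with variances $\sigma_1^2\ge\sigma_2^2\ge\sigma_3^2\ge\Theta/18$. By unimodality, the first difference $\nabla f_l$ has $\ell^1$ norm $2\max f_l$. The second difference of $f$ at $k$ is a value of $f_1*\nabla f_2*\nabla f_3$, so
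$$2\epsilon f(k)\le4\max f_1\cdot\max f_2\cdot\max f_3\lesssim\frac1{(1+\sigma)\Theta}.$$
Here we used (2.3.1) and $\sigma_1^2\ge\sigma^2/3$. The claim follows, and with (2.3.2) it gives $\epsilon\lesssim1/(1+\sigma+\Theta)$.

It remains to check that $1+\sigma+\Theta\gtrsim\min\{k,1/t\}$.

- If all $\rho\omega_i\le1$, then $f$ has mean $\Theta$, and $k\lesssim1+\sigma+\Theta$ by (2.3.1).
- If all $\rho\omega_i>1$, the same argument for $\sum\zeta_i$ gives $k\le c_o\lesssim1+\sigma+\Theta$.
- Otherwise $t>0$ and all $\rho\omega_i\in[e^{-4t},e^{4t}]$. With $u_i=\min\{n_i,\lfloor1/t\rfloor\}$, we have $\theta_i\ge\mathbf E(\zeta_i\mid\zeta_i\le u_i)\ge e^{-4}u_i/2$. Hence $\Theta\gtrsim\min\{\sum n_i,1/t\}\ge\min\{k,1/t\}$. $\square$

## 3. Tables with neighboring margins

**(3.1) The matrix $H$ and its defects.** Let $R\in\mathbb Z^m$ and $B\in\mathbb Z^n$ be non-negative, with $|R|=|B|+1$. Let $\mathbf P_j^+$ be the weighted measure on $\Sigma(R,B+e_j)$. For $r_i\ge1$, let $\mathbf P_i^-$ be the weighted measure on $\Sigma(R-e_i,B)$. Denote the expectations by $\mathbf E_j^+$ and $\mathbf E_i^-$, and define
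$$h_{ij}=\mathbf E_j^+d_{ij},\qquad h^-_{ij}=\mathbf E_i^-d_{ij},\qquad \ell_{ij}=h_{ij}-h_{ij}^-,\qquad q_{ij}=\mathbf P_j^+\{d_{ij}\ge1\}.$$
If $r_i=0$, we set all four numbers equal to zero. Let $H=(h_{ij})$.

By (2.1.1), the ratio $q_{ij}/w_{ij}$ is a row factor times a column factor:
$$q_{ij}=w_{ij}\,\frac{T(R-e_i,B)}{T(R,B+e_j)}.\tag{3.1.1}$$
Conditioning $\mathbf P_j^+$ on $d_{ij}\ge1$ and removing one unit gives $\mathbf P_i^-$. Hence
$$h_{ij}=q_{ij}(1+h_{ij}^-),\qquad\text{equivalently}\qquad(1-q_{ij})h_{ij}=q_{ij}(1-\ell_{ij}).\tag{3.1.2}$$
The first form shows that $\ell_{ij}\le1$. If $r_i\ge1$ and $p_k=\mathbf P_j^+\{d_{ij}\ge k\}$, then (2.2.1) gives $h^-_{ij}=\sum_{k\ge1}p_{k+1}/p_1\le h_{ij}$. Finally, $\sum_ih_{ij}=b_j+1$ and $\sum_jh_{ij}^-=\max\{r_i-1,0\}$. Thus
$$0\le\ell_{ij}\le1\qquad\text{and}\qquad\sum_{i,j}\ell_{ij}\le m+n-1,\tag{3.1.3}$$
with equality in the sum when $R$ is positive.

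A version of this bound holds on every submatrix.

**(3.2) Lemma.** *Let $R$ be positive. For any sets $I$ of rows and $J$ of columns, and any $k\in J$,*
$$\sum_{i\in I,\ j\in J}q_{ik}\,\ell_{ij}\le2(|I|+|J|).$$

*Proof.* Let $\omega$ denote the collection of entries outside $I\times J$. Let $\Omega$ be the set of those $\omega$ with $\mathbf P_i^-(\omega)>0$ for some $i\in I$. For $\omega\in\Omega$, subtract the contribution of $\omega$ from $R$ and $B$. This gives non-negative vectors $R^\omega$ on $I$ and $B^\omega$ on $J$, with $|R^\omega|=|B^\omega|+1$.

Conditioned on $\omega$, the measures $\mathbf P_i^-$ and $\mathbf P_j^+$ for $i\in I$, $j\in J$ become those of Section 3.1 for $(R^\omega,B^\omega)$. We mark the corresponding quantities by a superscript $\omega$. Bayes' formula gives
$$q_{ij}\,\mathbf P_i^-(\omega)=q_{ij}^\omega\,\mathbf P_j^+(\omega)\qquad\text{for } i\in I,\ j\in J.\tag{3.2.1}$$

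Fix such a cell, drop its indices, and let $\bar\ell=\mathbf E_i^-\ell^\omega$. Then
$$\frac{1-q}q\ge\mathbf E_i^-\,\frac{1-q^\omega}{q^\omega},\qquad \mathbf E_i^-h^\omega=h^-+\bar\ell=h-\ell+\bar\ell,$$
the first relation by (3.2.1). The Cauchy–Schwarz inequality and (3.1.2) for the submatrix now give
$$\frac{1-q}{q}\,(h-\ell+\bar\ell)\ge\bigl(\mathbf E_i^-\sqrt{1-\ell^\omega}\bigr)^2\ge(1-\bar\ell)^2\ge1-2\bar\ell.$$
If $\ell\ge\bar\ell$, the left side is at most $(1-q)h/q=1-\ell$. So $\ell\le2\bar\ell$ in every case.

By (3.2.1) for column $k$, we have $q_{ik}\mathbf P_i^-(\omega)\le\mathbf P_k^+(\omega)$. Therefore
$$\sum_{I\times J}q_{ik}\ell_{ij}\le2\sum_{\omega\in\Omega}\mathbf P_k^+(\omega)\sum_{I\times J}\ell_{ij}^\omega,$$
and (3.1.3) for the submatrix finishes the proof. $\square$

We now return to positive margins $(R,C)$. Choose a column $o$ with $c_o=c_+$, and from here on take $B=C-e_o$. Let $\bar D=(\bar d_{ij})$ be the mean of the weighted measure on $\Sigma(R,C)$.

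**(3.3) Lemma.**

1. *We have $\sum_jh_{ij}\lesssim r_i$ and $\sum_ih_{ij}\le c_j+1$.*
2. *For every cell,*
$$h_{ij}-\bar d_{ij}\ \lesssim\ \ell_{ij}(1+h_{ij})+h_{ij}\Bigl(t+\frac1{c_j+1}\Bigr).$$

*Proof.* Column $o$ is the same in $H$ and in $\bar D$. Fix a cell $(i,j)$ with $j\ne o$, drop its indices from $w,h,\ell,q,\bar d$, and put
$$\begin{aligned}
\alpha_s&=w^s\,T(R-se_i,\ C-se_j+e_j-e_o),\\
\beta_s&=w^s\,T(R-se_i,\ C-se_j),\\
\chi_s&=w^s\,T(R-se_i,\ C-se_j-e_j+e_o).
\end{aligned}$$
Then $p_s:=\alpha_s/\alpha_0=\mathbf P_j^+\{d_{ij}\ge s\}$, $h=\sum_{s\ge1}p_s$ and $\bar d=\sum_{s\ge1}\beta_s/\beta_0$.

Suppose $\alpha_{s+1}>0$. Then $s\le c_j$ and $\alpha_s,\beta_s>0$. Apply Lemma 2.2 at $(R-se_i,\ C-(s+1)e_j-e_o)$ with the indices $m+j,\ i,\ m+o$. After a symmetric diagonal scaling, the corresponding submatrix of $Q$ is
$$\begin{pmatrix}\alpha_s&\alpha_{s+1}&\beta_s\\ \alpha_{s+1}&\alpha_{s+2}&\beta_{s+1}\\ \beta_s&\beta_{s+1}&\chi_s\end{pmatrix}.$$
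So the numbers $\epsilon_s=1-\alpha_s\alpha_{s+2}/\alpha_{s+1}^2$ and $\eta_s=1-\alpha_s\chi_s/\beta_s^2$ lie in $[0,1]$, and
$$\frac{\beta_{s+1}}{\beta_s}\ge\bigl(1-\sqrt{\epsilon_s\eta_s}\bigr)\frac{\alpha_{s+1}}{\alpha_s}.\tag{3.3.1}$$
Lemma 2.3 gives
$$\eta_0\le1-e^{-4}/4,\qquad \eta_s\lesssim t+\frac1{c_j+1-s}.\tag{3.3.2}$$

Taking $s=0$, we get $q=\alpha_1/\alpha_0\lesssim\beta_1/\beta_0\le\bar d$. By (3.1.2), $h_{ij}\lesssim\bar d_{ij}+h_{ij}^-$, and this also holds for $j=o$. Summing over $j$ proves the row bound in Part (1). The column bound follows from Section 3.1.

For Part (2), let sums over $k$ run over those $k\ge1$ with $p_k>0$. Multiplying the inequalities (3.3.1) gives
$$h-\bar d\le\sum_kp_k\min\Bigl\{1,\sum_{s<k}\sqrt{\epsilon_s\eta_s}\Bigr\}.$$
Since $\sqrt{\epsilon_s\eta_s}\le(1+h)\epsilon_s+\eta_s/(1+h)$, it follows that
$$h-\bar d\le(1+h)\sum_kp_k\min\Bigl\{1,\sum_{s<k}\epsilon_s\Bigr\}+\frac1{1+h}\sum_kp_k\sum_{s<k}\eta_s.\tag{3.3.3}$$
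The first sum is at most $2\ell$, because
$$\ell=\sum_k\Bigl(p_k-\frac{p_{k+1}}{p_1}\Bigr)=\sum_kp_k\Bigl(1-\prod_{s<k}(1-\epsilon_s)\Bigr)\ge\frac12\sum_kp_k\min\Bigl\{1,\sum_{s<k}\epsilon_s\Bigr\}.$$
The second sum equals $\mathbf E_j^+\sum_{s<d}(d-s)\eta_s$, where $d=d_{ij}\le c_j+1$. For $s<d$ we have $(d-s)/(c_j+1-s)\le d/(c_j+1)$. By (3.3.2) and (2.2.1), the second sum is therefore
$$\lesssim\Bigl(t+\frac1{c_j+1}\Bigr)\mathbf E_j^+d^2\ \lesssim\ \Bigl(t+\frac1{c_j+1}\Bigr)h(1+h).$$
Substituting both bounds into (3.3.3) proves Part (2). $\square$

## 4. Stability of the typical table

In this section margins may be positive real vectors with equal sums. As in [Ba09], the typical table is positive because $g'(0+)=+\infty$. Hence
$$g'(z_{ij})=\ln\frac{1+z_{ij}}{z_{ij}}=\lambda_i+\mu_j$$
for some numbers $\lambda_i,\mu_j$. In particular, a single column of $Z$ contains the largest entry of every row. So for every non-negative matrix $X$,
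$$\langle X,Z\rangle\le(\text{largest row sum of }X)\cdot(\text{largest column sum of }Z).\tag{4.0.1}$$

**(4.1) Lemma.** *Let $X$ be a positive matrix with total sum $N'$, largest row sum $r'_+$ and largest column sum $c'_+$. Let $Z'$ be the typical table with the margins of $X$. If $|g'(x_{ij})-\lambda_i-\mu_j|\le\tau$ for some $\lambda_i,\mu_j$ and all cells, then*
$$\|X-Z'\|_1\le\tau(N'+r'_+c'_+).$$

*Proof.* The logarithmic mean of $x(1+z)$ and $z(1+x)$ is at most their arithmetic mean. That is,
$$(x-z)^2\le\Bigl(\frac{x+z}2+xz\Bigr)(x-z)\bigl(g'(z)-g'(x)\bigr).$$
Since $X-Z'$ has zero row and column sums,
$$\sum_{i,j}(x_{ij}-z'_{ij})\bigl(g'(z'_{ij})-g'(x_{ij})\bigr)\le\tau\|X-Z'\|_1.$$
The Cauchy–Schwarz inequality and (4.0.1) give $\|X-Z'\|_1^2\le(N'+r'_+c'_+)\,\tau\|X-Z'\|_1$. $\square$

**(4.2) Lemma.** *Let $Z$ and $Z'$ be the typical tables of $(R,C)$ and $(R',C')$, and let $\Delta=\|R-R'\|_1+\|C-C'\|_1$. Then $\|Z-Z'\|_1\lesssim\Lambda\Delta$, where $\Lambda$ is computed from $Z$.*

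*Proof.* We begin with a bound on cuts. Suppose that each $f_{ij}$ has the sign of $\phi_i-\psi_j$, and that the absolute values of the row and column sums of $(f_{ij})$ add up to at most $\Delta$. Say that $(i,j)$ *crosses* a number $\tau$ if $\tau$ lies in the closed interval between $\phi_i$ and $\psi_j$. Then
$$\sum_{(i,j)\text{ crosses }\tau}|f_{ij}|\le2\Delta.\tag{4.2.1}$$
To see this, add the row sums with $\phi_i>\tau$ and subtract the column sums with $\psi_j>\tau$. The result is the sum of $|f_{ij}|$ over the cells where exactly one of $\phi_i,\psi_j$ exceeds $\tau$. Repeating the argument with $\ge$ in place of $>$ covers the remaining non-zero terms.

*Step 1: the bound $(1+\ln m)\Delta$.* Move the margins linearly from $(R,C)$ to $(R',C')$ in unit time. The typical table moves smoothly, by the implicit function theorem. Differentiating the optimality equations shows that its velocity has the form
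$$f_{ij}=v_{ij}(\phi_i-\psi_j),\qquad v_{ij}=z_{ij}(1+z_{ij}),$$
where $z_{ij}$ are the current entries. It suffices to bound $\sum|f_{ij}|$ at a fixed time.

Order the rows so that $v_{ij}$ is non-increasing in $i$ for every $j$. Let $G_k$ be the set of rows with $2^k\le i<2^{k+1}$. All cells of row 1 cross $\phi_1$, so $G_0$ contributes at most $2\Delta$.

For $k\ge1$ with $G_k$ non-empty, let $\tau$ be a median of the $\phi_i$ on $G_{k-1}$. In each column, at least half of the cells in the rows of $G_{k-1}$ cross $\tau$. By monotonicity of $v_{ij}$ and (4.2.1),
$$\sum_{i\in G_k}\sum_jv_{ij}|\psi_j-\tau|\le4\sum_{(i,j)\text{ crosses }\tau}|f_{ij}|\le8\Delta.$$
Since $\sum_jf_{ij}=r_i'-r_i$, we also have
$$|\phi_i-\tau|\sum_jv_{ij}\le|r_i'-r_i|+\sum_jv_{ij}|\psi_j-\tau|.$$
Thus $G_k$ contributes at most $17\Delta$. There are at most $1+\log_2m$ non-empty groups, which proves the bound.

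*Step 2: the bound $\bigl(1+\ln\frac{1+z_+}{1+z_-}\bigr)\Delta$.* Write $g'(z_{ij})=\lambda_i+\mu_j$. Since all these sums are positive, we can shift the parameters so that all $\lambda_i,\mu_j>0$. Write also $g'(z'_{ij})=\lambda_i+\mu_j+\phi_i-\psi_j$. Then (4.2.1) applies to $f=Z-Z'$.

Let $\zeta(\theta)=1/(e^\theta-1)$ be the inverse function of $g'$. For $u\ge0$ put
$$\rho_{ij}(u)=\zeta(\lambda_i+\mu_j)-\zeta(\lambda_i+\mu_j+u)=\frac{z_{ij}(1+z_{ij})(1-e^{-u})}{1+z_{ij}(1-e^{-u})}.$$
Since $\zeta$ is decreasing and convex,
$$(z_{ij}-z'_{ij})_+\le\rho_{ij}(|\phi_i-\psi_j|)\le|z_{ij}-z'_{ij}|.\tag{4.2.2}$$

We have $1+z_{ij}\asymp\min\{1+1/\lambda_i,\ 1+1/\mu_j\}$. The cells where this minimum lies in $[2^k,2^{k+1})$ form at most two rectangles $I\times J$. So the table splits into $O\bigl(1+\ln\frac{1+z_+}{1+z_-}\bigr)$ rectangles, on each of which
$$\rho_{ij}(u)\asymp e^{-\lambda_i}e^{-\mu_j}F(u),\qquad F(u)=2^k\min\{1,2^ku\}.$$

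Fix one rectangle and let $W=\sum e^{-\lambda_i-\mu_j}$ over its cells. Choose a cell with probability $e^{-\lambda_i-\mu_j}/W$. Then $\phi=\phi_i$ and $\psi=\psi_j$ are independent. Let $\tau_1$ and $\tau_2$ be their respective medians.

Given $\psi$, the cell crosses $\tau_1$ with probability at least $1/2$, and in that case $|\phi-\psi|\ge|\psi-\tau_1|$. So (4.2.1) and (4.2.2) give $W\,\mathbf EF(|\psi-\tau_1|)\lesssim\Delta$. In the same way, $W\,\mathbf EF(|\phi-\tau_2|)\lesssim\Delta$. Since $\tau_2$ is a median of $\psi$, we also have $F(|\tau_1-\tau_2|)\le2\,\mathbf EF(|\psi-\tau_1|)$.

The function $F$ is non-decreasing and subadditive, so $W\,\mathbf EF(|\phi-\psi|)\lesssim\Delta$. By (4.2.2), the rectangle contributes $O(\Delta)$ to $\sum(z_{ij}-z'_{ij})_+$. Finally, $\|Z-Z'\|_1\le2\sum(z_{ij}-z'_{ij})_++\Delta$. $\square$

## 5. Proof of Theorem 1.4

The theorem follows from an estimate for the mean of the weighted measure.

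**(5.1) Proposition.** *For $0<t\le1$, we have $\|\bar D-Z\|_1\lesssim\Lambda L+tV$.*

*Proof.* If $m\le16$, then $\|\bar D-Z\|_1\le2N\le32r_+$. So assume $n\ge m>16$. We use the notation of Section 3. The plan is to replace $H$ by a nearby matrix $X$ to which Lemma 4.1 applies.

By (3.1.1), we can write $q_{ij}=w_{ij}e^{-\lambda_i-\mu_j}$. Order the rows and columns so that $\lambda_i$ and $\mu_j$ are non-decreasing. Define $Y=(y_{ij})$ by
$$\hat q_{ij}=\exp\bigl\{-2t-\max(\lambda_i,\lambda_{16})-\max(\mu_j,\mu_{16})\bigr\},\qquad y_{ij}=\frac{\hat q_{ij}}{1-\hat q_{ij}}.$$
Here $\hat q_{ij}\le e^{-t}q_{ij}<1$. The entries of $Y$ are non-increasing in both indices. Its first 16 rows coincide, and so do its first 16 columns. By (3.1.2),
$$(1-\ell_{ij})y_{ij}\le h_{ij}.\tag{5.1.1}$$
Call a cell *inner* if $i,j>16$. On inner cells, $q_{ij}\le e^{3t}\hat q_{ij}$.

If $y_{i1}>1$, then $q_{i1}\ge1/2$. Lemma 3.2 with $k=1$ therefore gives
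$$\sum_{I\times J}\ell_{ij}\le4(|I|+|J|)\qquad\text{if } 1\in J\text{ and } y_{i1}>1\text{ for all } i\in I.\tag{5.1.2}$$
For $s\ge1$, let $I_s=\{i:y_{i1}>s\}$ and $J_s=\{j:y_{1j}>s\}$. Each of these is either empty or an initial segment with at least 16 elements.

*Step 1: the row sums of $Y$ are $O(r_+)$ and its column sums are $O(c_+)$.* It is enough to treat the first row and the first column. If $y_{1j}\le1$, then $y_{1j}\le2q_{1j}\le2h_{1j}$. These entries add up to $O(r_+)$ by Lemma 3.3(1).

For the other entries, (5.1.2) gives $\sum_{i\le16,\,j\in J_s}\ell_{ij}\le8|J_s|$ for all $s\ge1$. Adding the case $s=1$ to the integral over $s>1$, we obtain
$$\sum_{i\le16,\ j\in J_1}\ell_{ij}\,y_{1j}\le8\sum_{j\in J_1}y_{1j}.$$
Summing (5.1.1) over the same cells now gives
$$(16-8)\sum_{j\in J_1}y_{1j}\le\sum_{i\le16}\sum_jh_{ij}\lesssim r_+.$$
The first column is handled in the same way, using the rectangles $I_s\times\{1,\dots,16\}$.

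*Step 2: the weighted sum of the defects.* The cells with $y_{ij}>s$ lie in $I_s\times J_s$. By (3.1.3), (5.1.2) and Step 1,
$$\sum_{i,j}\ell_{ij}y_{ij}\le m+n+4\int_1^\infty(|I_s|+|J_s|)\,ds\lesssim L.\tag{5.1.3}$$

*Step 3: comparison of $H$ with $Z$.* Put $x_{ij}=h_{ij}+\ell_{ij}y_{ij}$ on inner cells and $x_{ij}=y_{ij}$ on the other cells. By (5.1.1), $y_{ij}\le x_{ij}\le h_{ij}+y_{ij}$. So $X$ has row sums $O(r_+)$ and column sums $O(c_+)$.

On inner cells, (3.1.2) gives
$$(1-q_{ij})x_{ij}\le q_{ij}(1-\ell_{ij})+\ell_{ij}\hat q_{ij}\le q_{ij}.$$
Hence, on all cells,
$$\hat q_{ij}\le\frac{x_{ij}}{1+x_{ij}}\le e^{3t}\hat q_{ij}.\tag{5.1.4}$$

The cells that are not inner lie in 16 rows and 16 columns, so they carry mass $O(L)$ in both $H$ and $Y$. Together with (5.1.3), this gives $\|X-H\|_1\lesssim L$.

The column sums of $H$ are $c_j$ or $c_j+1$, and its row sums are $r_i-1+\sum_j\ell_{ij}$. By (3.1.3), the margins of $H$ are within $\ell^1$ distance $2(m+n)$ of $(R,C)$. So the margins of $X$ are within $O(L)$ of $(R,C)$. Since $L\le4N$, the total sum of $X$ is $O(N)$.

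Let $Z'$ be the typical table with the margins of $X$. By (5.1.4), Lemma 4.1 applies with $\tau=3t$ and gives $\|X-Z'\|_1\lesssim tV$. Lemma 4.2 gives $\|Z'-Z\|_1\lesssim\Lambda L$. Altogether,
$$\|H-Z\|_1\lesssim\Lambda L+tV.\tag{5.1.5}$$

*Step 4: comparison of $H$ with $\bar D$.* The total sum of $H$ is $N+n-1\ge N$, so $\|H-\bar D\|_1\le2\sum(h_{ij}-\bar d_{ij})_+$. The cells that are not inner contribute $O(L)$. On inner cells we use Lemma 3.3 and (3.1.3), and obtain
$$\|H-\bar D\|_1\lesssim L+tN+\sum_{\text{inner}}\ell_{ij}h_{ij}.$$
On these cells, $\ell_{ij}h_{ij}\le\ell_{ij}x_{ij}\le\ell_{ij}y_{ij}+(x_{ij}-y_{ij})$. By (5.1.4),
$$x_{ij}-y_{ij}=(1+x_{ij})(1+y_{ij})\Bigl(\frac{x_{ij}}{1+x_{ij}}-\hat q_{ij}\Bigr)\le3t\,x_{ij}(1+y_{ij}).$$
Moreover, $\sum x_{ij}y_{ij}\le\sum_iy_{i1}\sum_jx_{ij}\lesssim r_+c_+$. Using (5.1.3), we conclude that $\|H-\bar D\|_1\lesssim L+tV$. With (5.1.5), this proves the proposition. $\square$

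**(5.2) Proof of Theorem 1.4.** Let $\Phi(t)=\ln\mathbf E\,e^{t\langle A,D-Z\rangle}$, with the expectation taken under the uniform measure. Then $\Phi(0)=0$ and $\Phi'(t)=\langle A,\bar D-Z\rangle$. By Proposition 5.1, there is an absolute constant $\gamma_0\ge2$ such that
$$\Phi(t)\le\gamma_0\Lambda Lt+\gamma_0Vt^2/2\qquad\text{for }0\le t\le1.$$
For $0\le u\le2N$, take $t=u/(\gamma_0V)\le1$. Markov's inequality gives
$$\mathbf{Pr}\{\langle A,D-Z\rangle\ge\gamma_0\Lambda L+u\}\le\exp\Bigl\{-\frac{u^2}{2\gamma_0V}\Bigr\}.$$
For $u>2N$ the event is empty. Applying the same bound to $-A$ proves the tail estimate with $\gamma=2\gamma_0$. The bound for $\mathbf ED$ follows by letting $t\to0$ in Proposition 5.1. $\square$

## 6. Proofs of Corollary 1.5 and Proposition 1.6

**(6.1) Proof of Corollary 1.5.** For $\delta$-smooth margins,
$$L\le\frac{4N}{\delta m},\qquad V\le\frac{2N^2}{\delta^2mn}.$$
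Corollary 2.5 of [Ba10] states that $z_{ij}\ge\delta^3N/mn$ for all cells. Hence $\sigma_S(Z)\ge\beta\delta^3N$. Let $\gamma$ be the constant of Theorem 1.4 and put $\gamma(\delta)=8\gamma\delta^{-8}$. The assumption on $\epsilon$ then gives $\epsilon\sigma_S(Z)\ge2\gamma\Lambda L$. Apply Theorem 1.4 to the indicator matrix of $S$ with $u=\epsilon\sigma_S(Z)/2$. $\square$

**(6.2) Proof of Proposition 1.6.** Put $s=z/8$. By symmetry, every entry has mean $z$. With $p_k$ as in (2.1.1) for $t=0$, inequality (2.2.1) gives
$$1+z=\sum_{k\ge0}p_k\le s\sum_{l\ge0}p_s^{\,l}.$$
So $\mathbf{Pr}\{d_{ij}<s\}\le1/8$.

Partition the table into $mn/4$ consecutive $2\times2$ blocks. Given the row and column sums of a block, its upper left entry ranges over $W+1$ consecutive integers, where $W$ is at least the smaller of the two diagonal entries. Thus $\mathbf{Pr}\{W<s\}\le1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $mn/8$ blocks with $W\ge s$.

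Condition on block margins for which this holds. The blocks become independent, and $\sigma_S(D)$ is a constant plus a sum of independent variables, each uniform on its own set $\{-W,-W+2,\dots,W\}$. Each has absolute value at least $W/2$ with probability at least $1/2$. By Markov's inequality again, with probability at least $1/3$ there are at least $k=\lceil mn/32\rceil$ variables of absolute value at least $s/2$.

Condition also on such absolute values. Then $\sigma_S(D)-x$ is a constant plus $\sum b_l\varepsilon_l$, where the $\varepsilon_l$ are independent uniform signs and, say, $b_1,\dots,b_k\ge s/2$. The contraction principle [LT91, Theorem 4.4] says that decreasing the absolute values of the $b_l$ increases $\mathbf{Pr}\{|\sum b_l\varepsilon_l|\ge u\}$ by at most a factor of 2. Since the sum is symmetric, the conditional probability that $|\sigma_S(D)-x|\ge u$ is at least
$$\tfrac14\,\mathbf{Pr}\bigl\{|\varepsilon_1+\dots+\varepsilon_k|\ge2u/s\bigr\}.$$
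For $u\le N/512$ we have $2u/s\le k$. Stirling's formula bounds the last probability below by $\gamma_1^{-1}\exp\{-\gamma_1u^2/(ks^2)\}$ for an absolute constant $\gamma_1$. Since $ks^2\asymp mnz(1+z)=V$, the proposition follows. $\square$
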